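\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbf R}
\newcommand{\risk}{\mathcal R}
\newcommand{\Hol}{\mathcal H}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\wbar}{\overline w}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{TAMF: Aggregated Mondrian Forests with Exact Minimax Rates,\\ Adaptive to Smoothness and Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated Mondrian Forests (AMF) are online random forests that combine all the prunings of each tree with exponential weights. Mourtada, Ga\"iffas and Scornet proved that, after online to batch conversion, AMF estimates a $\beta$-H\"older regression function at rate $(\log n/n)^{2\beta/(2\beta+d)}$ for unknown $\beta\le1$. We show that AMF really pays this logarithm, and we introduce a variant, TAMF, that does not. TAMF is computed exactly along a single path of the restricted Mondrian tree used in practice. Its current predictor satisfies a distribution-free oracle inequality over all prunings, with leading constant one and no logarithm. It attains the rate $n^{-2\beta/(2\beta+s)}$ for unknown smoothness $\beta$ of arbitrary order and unknown covering dimension $s\le d$ of the features. More generally, for every doubling design, it is within a constant factor of the minimax estimator that knows both the design and the smoothness.
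\end{abstract}

\section{Introduction}

We study online regression from an i.i.d.\ stream $(x_1,y_1),(x_2,y_2),\dots$ of copies of a pair $(x,y)\in[0,1]^d\times[-B,B]$. The law $\mu$ of $x$ is called the \emph{design}. The regression function is $f^*=\E[y\mid x=\cdot\,]$, taken with values in $[-B,B]$, and the risk of a function $f$ is $\risk(f)=\E[(f(x)-y)^2]$. After $n$ samples, the learner must be able to evaluate a prediction function $\wh f_n$, and to update it cheaply.

The main theorem of Mourtada, Ga\"iffas and Scornet \cite[Theorem~2]{amf} concerns their algorithm AMF, stopped at a uniformly random step. If $f^*$ is $\beta$-H\"older with unknown $\beta\in(0,1]$, the resulting estimator $\wt f_n$ satisfies
\begin{equation}\label{eq:amf-rate}
\E[(\wt f_n(x)-f^*(x))^2]=O\big((\log n/n)^{2\beta/(2\beta+d)}\big).
\end{equation}
Higher smoothness is left aside there. So is the version of AMF run in practice, which uses restricted partitions and no random stopping.

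We propose Transductive Aggregated Mondrian Forests (TAMF), and obtain the following results.
\begin{itemize}
\item TAMF runs on \emph{restricted} Mondrian trees, and each update or prediction visits one path. Its \emph{last iterate} competes with every pruning, at a price of at most $45B^2/(n+1)$ per fitted coefficient (Theorem~\ref{thm:oracle}). No data are held out and no iterates are averaged.
\item The rate~\eqref{eq:amf-rate} improves to $n^{-2\beta/(2\beta+s)}$. The logarithm disappears, $\beta$ may exceed $1$, and $d$ is replaced by the \emph{covering dimension} $s$ of the design. Both $\beta$ and $s$ are unknown, and the constant is polynomial in $d$ (Theorem~\ref{thm:rate}).
\item TAMF is minimax \emph{design by design}: up to a constant factor for each doubling design, and up to a factor $\log n$ for any design (Theorem~\ref{thm:design}). No estimator achieves a constant factor for all designs (Proposition~\ref{prop:price}).
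\item The bound~\eqref{eq:amf-rate} is \emph{tight} for AMF, whatever the number of trees (Theorem~\ref{thm:amf}). Removing the logarithm therefore requires a change of algorithm.
\end{itemize}

\subsection{Mondrian random partitions}

Distances and diameters in $[0,1]^d$ refer to the sup norm $\|\cdot\|$. We call $Q(z,u)=\{x\in[0,1]^d:\|x-z\|\le u\}$ a ball. For a box $C=\prod_jC^j$, let $|C|=\sum_j|C^j|$ be the sum of its side lengths.

The Mondrian process \cite{roy} starts from the cell $[0,1]^d$. Each cell $C$ waits for an exponential time of rate $|C|$. It is then cut along coordinate $j$ with probability $|C^j|/|C|$, at a uniform point of $C^j$. We write $\Pi$ for the resulting infinite binary tree of cells, drawn independently of the data. The partition at time $t$ is $\Pi_t$, and $C_t(z)$ is its cell containing $z$.

\begin{fact}[{\cite[Proposition~1]{mgs}}]\label{fact:cell}
Up to its boundary, $C_t(z)$ is distributed as $[0,1]^d\cap\prod_j[z_j-E_j/t,\,z_j+E'_j/t]$, where the $E_j,E'_j$ are independent standard exponential variables.
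\end{fact}

A forest averages $M$ independent trees. By convexity, our upper bounds on the expected risk of one tree extend to the forest, so we describe a single tree.

\subsection{Restricted trees and their prunings}

Given points $x_1,\dots,x_N$, consider the distinct nonempty sets $\{i:x_i\in C\}$, for $C$ a cell of $\Pi$. Ordered by inclusion, they form a finite binary tree $\mathbf T$, the \emph{restricted tree}. Almost surely, its leaves are the classes of equal points. The \emph{range} $R_v$ of a node $v$ is the smallest closed box containing $\{x_i:i\in v\}$.

A \emph{pruning} of a tree is a finite subtree that contains the root and in which each node has zero or two children. For a pruning $T$ of $\mathbf T$, let $\|T\|$ count the nodes of $T$ that are not leaves of $\mathbf T$. Then $\sum_T2^{-\|T\|}=1$, since $2^{-\|T\|}$ is the probability of obtaining $T$ when a fair coin decides whether to stop at each interior node.

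\subsection{Exponential weights and prediction functions}

\paragraph{The weights of AMF.} After $t$ samples, AMF gives a pruning $T$ of $\Pi$ with $|T|$ nodes a weight proportional to $2^{-|T|}\exp(-L_t(T)/(8B^2))$. Each leaf predicts the mean of its past labels, or $0$ if it has none, and $L_t(T)$ is the cumulative squared error of these one-step-ahead predictions. The weighted average of the prunings, averaged over the $M$ trees, is denoted $f^{\rm AMF}_t$. The estimator $\wt f_n$ in~\eqref{eq:amf-rate} takes $t$ uniform in $\{0,\dots,n-1\}$.

In $L_t(T)$, a leaf holding $m$ noisy labels pays a term of order $\log m$ for its early mistakes. TAMF uses residual sums of squares instead, which do not depend on the order of the samples.

\paragraph{Node prediction.} For a box $R$ with center $c$ and half side lengths $\rho=(\rho_j)$, and a polynomial $p$, put
\[
\|p\|_R=\sum_{\alpha\in\mathbf N^d}|\partial^\alpha p(c)|\,\rho^\alpha/\alpha!\,.
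\]
This is the $\ell^1$ norm of the coefficients of $p$ once $R$ is rescaled to $[-1,1]^d$. If a box $R'\subseteq R$ has center $c'$ and half side lengths $\rho'$, then $|c'_j-c_j|+\rho'_j\le\rho_j$. Expanding each $\partial^\alpha p(c')$ around $c$ therefore gives
\begin{equation}\label{eq:monotone}
\|p\|_{R'}\le\|p\|_R,\qquad\text{and in particular}\quad\sup_R|p|\le\|p\|_R.
\end{equation}
Fix a maximal degree $\bar r\ge0$, and let $D_r=\binom{d+r}{r}$ and $\eta=1/(16B^2)$. For a node $v$ and $0\le r\le\bar r$, define
\begin{equation}\label{eq:node}
S_{v,r}=\min_{\deg p\le r,\ \|p\|_{R_v}\le2B}\ \sum_{i\in v}(p(x_i)-y_i)^2,\qquad
w_{v,r}=4^{-D_r}e^{-\eta S_{v,r}}.
\end{equation}
Let $p_{v,r}$ be a minimizer. Its values at the points of $v$ are unique, and $p_{v,0}$ is the mean label of the node.

\paragraph{The prediction function of TAMF.} A \emph{model} $m$ is a pruning $T$ of $\mathbf T$ together with a degree $r_v\le\bar r$ for each leaf $v$ of $T$. Its weight is $w_m=2^{-\|T\|}\prod_vw_{v,r_v}$.

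To predict at $z$ after $n$ samples, we \emph{append the pair $(z,0)$ to the sample}, and form the tree and the weights from these $n+1$ pairs. Let $p_m(z)=p_{v,r_v}(z)$, where $v$ is the leaf of $m$ containing the new point. Then
\begin{equation}\label{eq:tamf}
\wh f_n(z)=\clip\bigg(\frac{\sum_mw_m\,p_m(z)}{\sum_mw_m}\bigg),
\end{equation}
where $\clip$ is the projection onto $[-B,B]$. The query thus shapes the tree exactly as a training point does. The analysis rests on this symmetry.

\subsection{Related previous works}

\paragraph{Online trees.} Restricted Mondrian trees and their online update are due to Lakshminarayanan, Roy and Teh \cite{lrt}. Kpotufe and Orabona \cite{ko} adapt a streaming tree to the metric dimension, for Lipschitz functions. Kuzborskij and Cesa-Bianchi \cite{kcb} compete with the prunings of a hierarchical net on arbitrary sequences.

\paragraph{Context Tree Weighting.} The recursion that sums over prunings comes from \cite{wst,hs}, and its use on Mondrian trees is the idea of \cite{amf}. Risk bounds for mixtures over the subtrees of a fixed tree were obtained by Blanchard \cite{blanchard}, Vert \cite{vert} and Catoni \cite{catoni}. In particular, it is known that holding out data for the aggregation step can avoid logarithmic factors. The logarithmic cost of Bayesian weights is discussed in \cite{egr}.

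\paragraph{Leave-one-out arguments.} Giving the query the label $0$ is the device of Vovk \cite{vovk} and of Azoury and Warmuth \cite{aw}. Leave-one-out bounds through leverage scores go back to Forster and Warmuth \cite{fw}, and priors that depend symmetrically on the training and test features to Catoni \cite{catoni07}. Leung and Barron \cite{lb} mix least squares fits with dimension-penalized weights, for fixed design and Gaussian noise.

The closest argument to ours is that of H{\o}gsgaard, Rebeschini and Wegel \cite{hrw}, who show that exponential weights over a fixed dictionary need no averaging. Lemma~\ref{lem:loo} borrows their idea of offsetting the tilt caused by one sample against the variance of the mixture. It extends that idea to experts that are themselves fitted on the sample.

\subsection{Organization of the paper}

Section~\ref{sec:algo} explains how to compute~\eqref{eq:tamf} online. The statistical results are stated in Section~\ref{sec:theory}, and their limits are discussed in Section~\ref{sec:conclusion}. All proofs are in Section~\ref{sec:proofs}.

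\section{TAMF: Transductive Aggregated Mondrian Forests}\label{sec:algo}

A node $v$ stores its range, its split and the time of that split, two weights $w_v$ and $\wbar_v$, and the moments
\[
\sum_{i\in v}x_i^\alpha\quad(|\alpha|\le2\bar r),\qquad
\sum_{i\in v}y_ix_i^\alpha\quad(|\alpha|\le\bar r),\qquad
\sum_{i\in v}y_i^2.
\]

\subsection{Partition update}

A new point is inserted by the procedure \texttt{ExtendMondrianTree} of \cite{lrt} with infinite lifetime; see also \cite[Section~4.1]{amf}. This procedure follows one path from the root, and creates at most one interior node and one leaf. As shown in \cite{lrt}, the tree obtained after $N$ insertions has the law of the restriction of $\Pi$ to these $N$ points.

\subsection{Prediction function update}

We then climb from the leaf of the new point to the root. The moments of the leaf are updated with the new sample, and those of an interior node are the sums of those of its children $v0$ and $v1$. At each node on the path we solve~\eqref{eq:node} and set
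\begin{equation}\label{eq:ctw}
w_v=\sum_{r\le\bar r}w_{v,r},\qquad
\wbar_v=\begin{cases}w_v&\text{if $v$ is a leaf of $\mathbf T$,}\\[2pt]
\frac12w_v+\frac12\wbar_{v0}\wbar_{v1}&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Prediction}

To predict at $z$, we perform both updates with the pair $(z,0)$. Along the path of $z$, let $\wh y_v=\sum_rw_{v,r}\,p_{v,r}(z)/w_v$. Put $\wt y_v=\wh y_v$ at the leaf. At an interior node $v$ whose child on the path is $v'$, put
\begin{equation}\label{eq:pred}
\wt y_v=\frac{w_v}{2\wbar_v}\,\wh y_v+\Big(1-\frac{w_v}{2\wbar_v}\Big)\wt y_{v'}.
\end{equation}
We return the clipped value of $\wt y$ at the root, and undo the two updates.

\subsection{Exactness and computational complexity}

\begin{proposition}\label{prop:exact}
This procedure computes~\eqref{eq:tamf} exactly. An update or a prediction only visits the path of the new point, and the number of operations per node depends only on $d$ and $\bar r$.
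\end{proposition}

\begin{proposition}\label{prop:depth}
Assume that $\P(0<\|x_1-x_2\|\le\varepsilon)\le A_0\varepsilon^a$ for all $\varepsilon>0$, for some $A_0\ge1$ and $a>0$. Then the depth of $x_n$ in the tree restricted to $x_1,\dots,x_n$ has expectation at most
\[
2d\log(8ed)+\frac{4d}{a}\log(eA_0n).
\]
\end{proposition}

Each step thus costs $O(\log n)$ in expectation, as for AMF. The assumption of Proposition~\ref{prop:depth} allows singular designs, and it is not used anywhere else.

\begin{remark}\label{rem:degree}
None of the constants in Section~\ref{sec:theory} depends on $\bar r$. One may therefore let $\bar r$ grow to infinity, as slowly as desired, so that a single algorithm covers every $\beta>0$ once $n$ is large enough. If $\bar r$ is raised only when $n$ is a power of two, recomputing the tree from its leaves adds $O(1)$ node computations per sample on average.
\end{remark}

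\section{Theoretical guarantees}\label{sec:theory}

The analysis has two parts. A deterministic leave-one-out inequality compares TAMF with any pruning. A geometric estimate then shows that prunings can reproduce any variable bandwidth with few leaves.

\subsection{Related works on rates for trees and online regression}

Batch Mondrian forests are minimax for $\beta\le2$, and become adaptive after a second aggregation stage \cite{mgs}. O'Reilly and Tran \cite{ot} replace $d$ by the dimension of a linear subspace carrying the design. Cattaneo, Klusowski and Underwood \cite{cku} reach every $\beta$ in pointwise risk by debiasing, for regular designs and with a lifetime that depends on $\beta$.

Adaptive partitions give rates with logarithmic factors, for general designs \cite{bcddt} and on manifolds \cite{lmv}. Xu, Ghosh and Tan \cite{xgt} compete with the much larger class of all trees with $K$ leaves, with a leading constant above one and a remainder of order $K\log(nd)/n$. In the online setting, Liautaud, Gaillard and Wintenberger \cite{lgw25,lgw26} adapt to Besov smoothness with wavelets. Their rates involve the ambient dimension, and their risk bounds, which hold with high probability, use online to batch conversion.

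We know of no earlier online method shown to attain the exact minimax order while adapting to both the smoothness and the design.

\subsection{Oracle inequality for the last iterate}

\begin{lemma}\label{lem:loo}
Let $(\mathcal K_m)$ be a finite family of nonempty compact convex subsets of $[-2B,2B]^N$, with $\mathcal K_m$ contained in a linear subspace of dimension at most $d_m$. Let $\pi_m>0$ satisfy $\sum_m\pi_m\le1$. For $\mathbf y\in\R^N$, let $g_m(\mathbf y)$ be the Euclidean projection of $\mathbf y$ onto $\mathcal K_m$, let $S_m(\mathbf y)=\|\mathbf y-g_m(\mathbf y)\|_2^2$, and define the probability weights
\[
q_m(\mathbf y)\propto\pi_m2^{-d_m}e^{-\eta S_m(\mathbf y)},\qquad\eta=1/(16B^2).
\]
Let $\mathbf y^i$ be $\mathbf y$ with its $i$-th coordinate set to $0$, and put $\wh y_i=\clip\big(\sum_mq_m(\mathbf y^i)\,g_m(\mathbf y^i)_i\big)$. Then, for every $\mathbf y\in[-B,B]^N$,
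\[
\sum_{i=1}^N(\wh y_i-y_i)^2\le\min_m\Big\{S_m(\mathbf y)+16B^2\log\frac{2^{d_m}}{\pi_m}\Big\}.
\]
\end{lemma}

The obstacle noted in \cite[Section~4]{amf} is that the prior on a restricted tree changes when a split is inserted above older ones. Lemma~\ref{lem:loo} avoids it, because it involves a single tree, the one built on all $n+1$ points.

\begin{theorem}\label{thm:oracle}
Fix a realization of $\Pi$ and a pruning $T$ of $\Pi$. Let $g$ coincide on each leaf $C$ of $T$ with a polynomial $p_C$ of degree at most $r_C\le\bar r$, such that $\|p_C\|_C\le2B$. For every distribution of $(x,y)$ and every $n\ge1$,
\[
\E[\risk(\wh f_n)\mid\Pi]\le\risk(g)+45B^2\sum_{C\text{ leaf of }T}D_{r_C}\min\Big\{\frac1{n+1},\,\mu(C)\Big\}.
\]
\end{theorem}

The partition $\Pi_\lambda$ has $(1+\lambda)^d$ cells on average \cite[Proposition~2]{mgs}. Against functions that are constant on its cells, the remainder is therefore at most $45B^2(1+\lambda)^d/(n+1)$, in place of $8B^2(1+\lambda)^d(\log n)/n$ in \cite[Theorem~1]{amf}. Leaves of zero mass now cost nothing, which is what permits adaptation to the design.

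\subsection{Adaptive minimax rates}

The next result turns Theorem~\ref{thm:oracle} into a bound in which the Mondrian process no longer appears.

\begin{proposition}\label{prop:bandwidth}
Let $r\le\bar r$ and $\gamma=(8d(r+1))^{-2}$. Let $h:[0,1]^d\to(0,1]$ be $1$-Lipschitz and let $\omega:[0,1]^d\to\R_+$ be measurable. Assume that for each $z$, some polynomial of degree at most $r$ is uniformly within $\omega(z)$ of $f^*$ on $Q(z,h(z))$. Then, for any points $z_1,\dots,z_K$ of the cube and $U=\bigcup_kQ(z_k,\gamma h(z_k))$,
\[
\E[(\wh f_n(x)-f^*(x))^2]\le4\,\E[\omega(x)^2]+45B^2D_r\Big(\frac{5dK}n+\mu(U^c)\Big).
\]
\end{proposition}

For $\beta,L>0$, put $r=\lceil\beta\rceil-1$. Let $\Hol(\beta,L)$ be the set of functions $f:[0,1]^d\to[-B,B]$ such that, for each $z$, some polynomial $p_z$ of degree at most $r$ satisfies
\[
|f(z')-p_z(z')|\le L\|z'-z\|^\beta\qquad\text{for all }z'\in[0,1]^d.
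\]
By Taylor's formula, this covers the usual H\"older balls.

\begin{theorem}\label{thm:rate}
Let $f^*\in\Hol(\beta,L)$ with $0<\beta\le\bar r+1$. Assume that for some $A\ge1$ and $s\ge0$, and every $\varepsilon\in(0,1]$, the support of $\mu$ is covered by at most $A\varepsilon^{-s}$ balls of radius $\varepsilon$. Then, for every $n\ge1$,
\[
\E[(\wh f_n(x)-f^*(x))^2]\le c_0\bigg\{L^{\frac{2s}{2\beta+s}}\Big(\frac{AB^2}n\Big)^{\frac{2\beta}{2\beta+s}}+\frac{AB^2}n\bigg\},
\]
where $c_0=4+225\,dD_r\,(8d(r+1))^{2s}$.
\end{theorem}

Every design satisfies the assumption with $A=1$ and $s=d$. Hence the logarithm in~\eqref{eq:amf-rate} is removed under exactly the hypotheses of \cite{amf}, already with constant leaves ($\bar r=0$). The algorithm uses none of $\beta$, $L$, $A$, $s$.

\paragraph{Optimality for each design.} A covering dimension ignores how the mass is spread over the support. A finer benchmark is
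\[
\mathcal M_n(\mu,\beta,L)=\inf_{f_n}\ \sup\ \E[(f_n(x)-f^*(x))^2].
\]
The supremum is over the laws of $(x,y)$ with design $\mu$, $|y|\le B$ and $f^*\in\Hol(\beta,L)$. The infimum is over all estimators, which may depend on $\mu$, $\beta$ and $L$. Define
\[
h_n(z)=\min\{u>0:nL^2u^{2\beta}\mu(Q(z,u))\ge B^2\},\qquad
\psi_n=\E\big[\min\{B^2,L^2h_n(x)^{2\beta}\}\big].
\]
Local bandwidths of this kind appear in \cite{gaiffas,shz}. The \emph{doubling constant} of $\mu$ is the least $\kappa\in[1,\infty]$ such that $\mu(Q(z,2u))\le\kappa\,\mu(Q(z,u))$ for all $z\in\supp\mu$ and $u>0$.

\begin{theorem}\label{thm:design}
Let $0<\beta\le\bar r+1$. There is a constant $c_1$, depending only on $d$ and $\beta$, such that for every design $\mu$, all $L,B>0$, $n\ge1$ and $f^*\in\Hol(\beta,L)$,
\[
\E[(\wh f_n(x)-f^*(x))^2]\le c_1\min\{\kappa^{c_1},\log(en)\}\,\psi_n
\qquad\text{and}\qquad
\psi_n\le c_1\mathcal M_n(\mu,\beta,L).
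\]
\end{theorem}

The second inequality is an application of Assouad's method, included to certify the first. For example, suppose that $\mu(Q(z,u))\asymp u^s$ for $z\in\supp\mu$ and $u\le1$. Then $\kappa<\infty$ and $\psi_n\asymp n^{-2\beta/(2\beta+s)}$, so the rate of Theorem~\ref{thm:rate} is optimal. Doubling designs also include densities proportional to $\|z\|^a$ with $a>-d$, which may vanish or blow up at the origin.

Some condition on the design is needed to obtain a constant factor.

\begin{proposition}\label{prop:price}
There is $c>0$ such that, for all large $n$, some design $\mu$ has the following property. For every estimator, even one that knows $\mu$, there are $\beta\in[1/2,1]$ and $L>0$ for which its worst-case squared error over $\Hol(\beta,L)$ is at least $c\,(\log\log n)\,\mathcal M_n(\mu,\beta,L)$.
\end{proposition}

\subsection{A matching lower bound for AMF}

\begin{theorem}\label{thm:amf}
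Fix $d\ge1$, $\beta\in(0,1]$ and $L,B>0$. There is $c>0$ such that, for all large $n$, some distribution with uniform design, $y\in\{-B,B\}$ and $f^*\in\Hol(\beta,L)$ satisfies
\[
\E[(f_t^{\rm AMF}(x)-f^*(x))^2]\ge c\,(\log n/n)^{2\beta/(2\beta+d)}
\]
for every $t\in[n/2,n]$ and every number of trees $M$. The same bound holds for $\wt f_n$, with $c/3$ in place of $c$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Treating the query as one more sample point makes aggregation over a restricted Mondrian tree symmetric in the data. This gives an exact online algorithm whose last iterate is minimax, without logarithmic loss, over a wide range of smoothness levels and designs.

Our guarantees hold in expectation, for bounded labels and i.i.d.\ data. We do not prove an analogue of the regret bounds that AMF enjoys on arbitrary sequences. For designs that are not doubling, the worst-case price of adaptation lies between $\log\log n$ and $\log n$, and we do not determine it.

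\section{Proofs}\label{sec:proofs}

The results are proved in the order in which they were stated.

\subsection{Proofs of Propositions~\ref{prop:exact} and~\ref{prop:depth}}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
A pruning rooted at an interior node $v$ is either $\{v\}$, or $v$ together with one pruning rooted at each child. In both cases $v$ contributes a factor $1/2$ to the prior. By induction, $\wbar_v$ in~\eqref{eq:ctw} is the total weight of the models rooted at $v$.

Let $v$ be on the path of $z$, and let $a_v$ be the weighted sum of the predictions of these models. At the leaf, $a_v=w_v\wh y_v$. Otherwise $a_v=\frac12w_v\wh y_v+\frac12a_{v'}\wbar_{v''}$, where $v'$ is the child on the path and $v''$ is the other child. Dividing by $\wbar_v$ gives~\eqref{eq:pred} with $\wt y_v=a_v/\wbar_v$. A node off the path keeps its samples and its subtree, so its stored values remain valid.

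In rescaled coordinates, \eqref{eq:node} minimizes a convex quadratic function over an $\ell^1$ ball of dimension at most $D_r$. The coefficients of this function are computed from the range and the moments. An extreme point of the set of minimizers is the unique minimizer on the affine hull of the smallest face of the ball containing it. It therefore suffices to solve one linear system per face, and to keep the best solution among those that are unique and feasible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Condition on the points. Let $\delta$ be the distance from $x_n$ to the nearest distinct point, with $\delta=1$ if there is none. Each strict ancestor of the leaf of $x_n$ comes from the split of a cell that contains $x_n$ and has diameter at least $\delta$. The cell $C_t(x_n)$ is split at rate $|C_t(x_n)|\le d$. By Fact~\ref{fact:cell}, $\E|C_t(x_n)|\le2d/t$ and $\P(\diam C_t(x_n)\ge\delta)\le2de^{-t\delta/2}$. The expected depth is thus at most
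\[
\int_0^\infty\min\{d,\ 2d/t,\ 2d^2e^{-t\delta/2}\}\,dt\le2d+2d\log(8d/\delta^2),
\]
where we cut the integral at $1$ and at $8d/\delta^2$. Finally, $\P(\delta\le\varepsilon)\le nA_0\varepsilon^a$ for $\varepsilon<1$, which gives $\E\log(1/\delta)\le\log(eA_0n)/a$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:loo} and Theorem~\ref{thm:oracle}}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Write $\langle\cdot\rangle$ for the average over $m$ under $q_m(\mathbf y)$. Let $\ell_{m,i}$ be the $i$-th diagonal entry of the orthogonal projector onto the linear span of $\mathcal K_m$. Then $0\le\ell_{m,i}\le1$ and $\sum_i\ell_{m,i}\le d_m$. We first fix $i$ and write $\ell_m=\ell_{m,i}$.

\emph{Effect of one label on a model.} Let $\mathbf y(t)$ be $\mathbf y$ with its $i$-th coordinate set to $t$, and let $a_m(t)=g_m(\mathbf y(t))_i$. Put $\Delta=g_m(\mathbf y(t))-g_m(\mathbf y(t'))$. Projections onto closed convex sets are firmly nonexpansive, so $\|\Delta\|_2^2\le(t-t')\Delta_i$. Since $\Delta$ lies in the span of $\mathcal K_m$, the Cauchy--Schwarz inequality gives $\Delta_i^2\le\ell_m\|\Delta\|_2^2$. Hence $a_m$ is nondecreasing and $\ell_m$-Lipschitz.

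The derivative of $t\mapsto S_m(\mathbf y(t))$ is $2(t-a_m(t))$. Therefore
\[
S_m(\mathbf y)-S_m(\mathbf y^i)=y_i^2-2y_ia_m(y_i)+\delta_m,\qquad
\delta_m=2\int_0^{y_i}(a_m(y_i)-a_m(t))\,dt\in[0,B^2\ell_m].
\]

\emph{Effect on the mixture.} Let $\bar a=\langle a(y_i)\rangle$ and $\xi_m=a_m(y_i)-\bar a$, so that $\langle\xi\rangle=0$ and $|\xi_m|\le4B$. The last display shows that
\[
q_m(\mathbf y^i)=q_m(\mathbf y)\frac{e^{W_m}}{\langle e^W\rangle},\qquad W_m=-2\eta y_i\xi_m+\eta\delta_m.
\]
Since $\langle W\rangle\ge0$, Jensen's inequality gives $\langle e^W\rangle\ge1$. Moreover
\[
|W_m|\le\frac{|\xi_m|}{8B}+\frac{\ell_m}{16}\le\frac9{16}<\log2,
\]
so $e^{W_m}\le2$ and $|e^{W_m}-1|\le2|W_m|$. Clipping is $1$-Lipschitz and $|a_m(0)-a_m(y_i)|\le B\ell_m$, whence
\begin{align*}
|\wh y_i-\clip\bar a|&\le\big|\langle(a(0)-\bar a)e^W\rangle\big|
\le\big|\langle\xi(e^W-1)\rangle\big|+2B\langle\ell\rangle\\
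&\le\frac{\langle\xi^2\rangle}{4B}+\frac{5B}2\langle\ell\rangle.
\end{align*}
The map $u\mapsto(u-y_i)^2$ is $4B$-Lipschitz on $[-B,B]$, and clipping does not increase it. Thus
\[
(\wh y_i-y_i)^2\le(\bar a-y_i)^2+\langle\xi^2\rangle+10B^2\langle\ell\rangle
=\big\langle(g_m(\mathbf y)_i-y_i)^2+10B^2\ell_{m,i}\big\rangle.
\]

\emph{Summation.} Put $F_m=S_m(\mathbf y)+\eta^{-1}d_m\log2$. Since $10\le16\log2$, summing over $i$ bounds the total loss by $\langle F\rangle$. Now $q_m=q_m(\mathbf y)$ equals $\pi_me^{-\eta F_m}/Z$, where $Z$ is the normalizing sum. As $\sum_m\pi_m\le1$, we have $\sum_mq_m\log(q_m/\pi_m)\ge0$. Hence
\[
\eta\langle F\rangle=-\log Z-\sum_mq_m\log\frac{q_m}{\pi_m}\le-\log Z\le\min_m\Big\{\eta F_m+\log\frac1{\pi_m}\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $N=n+1$, let $(x_N,y_N)$ be the test pair, and build $\mathbf T$ on $x_1,\dots,x_N$. For a model $m=(T',(r_v))$, let $\mathcal K_m$ be the set of vectors whose coordinates in each leaf $v$ of $T'$ are $(p(x_i))_{i\in v}$, for some $p$ with $\deg p\le r_v$ and $\|p\|_{R_v}\le2B$. This set is a linear image of a product of $\ell^1$ balls, so it is compact and convex. It lies in $[-2B,2B]^N$ by~\eqref{eq:monotone}, and its span has dimension at most $d_m=\sum_vD_{r_v}$.

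Take $\pi_m=2^{-\|T'\|-d_m}$. Since $D_r\ge r+1$, we have $\sum_r2^{-D_r}\le1$, and so $\sum_m\pi_m\le1$. The weights of Lemma~\ref{lem:loo} are then proportional to the $w_m$. Also $\|T'\|\le2d_m$, so the penalty in the lemma is at most $64\log2\cdot B^2d_m\le45B^2d_m$.

This construction is equivariant under permutations of the $N$ pairs. Consequently, $\wh y_i$ is the prediction~\eqref{eq:tamf} at $x_i$ based on the other $n$ pairs. By exchangeability,
\[
\E[\risk(\wh f_n)\mid\Pi]=\frac1N\,\E\Big[\sum_{i=1}^N(\wh y_i-y_i)^2\Bigm|\Pi\Big].
\]
The leaves of $T$ that contain a point induce a pruning of $\mathbf T$. With the degrees $r_C$, they define a model $m$, and $(g(x_i))_i\in\mathcal K_m$ by~\eqref{eq:monotone}. Lemma~\ref{lem:loo} gives
\[
\sum_i(\wh y_i-y_i)^2\le\sum_i(g(x_i)-y_i)^2+45B^2\sum_CD_{r_C}\mathbf 1(C\text{ contains some }x_i).
\]
Each indicator has expectation at most $\min\{1,N\mu(C)\}$, which concludes the proof.
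\end{proof}

\subsection{Proofs of Proposition~\ref{prop:bandwidth} and Theorem~\ref{thm:rate}}

We first bound the number of large cells whose split crosses a given box.

\begin{lemma}\label{lem:cuts}
Let $Q\subseteq[0,1]^d$ be a closed box with sides at most $b$, and let $u>0$. Let $\mathsf N(Q,u)$ be the number of cells of $\Pi$ with diameter larger than $u$ whose two children both meet $Q$. Then $\E\,\mathsf N(Q,u)<\infty$. If $b\le u/(2d)$, then $\E\,\mathsf N(Q,u)\le4d$.
\end{lemma}

\begin{proof}
Let $F(C)$ be the indicator that $\diam C>u$ and that the closure of $C$ meets $Q$. A cell is split into two children that meet $Q$ at rate at most $db$. Hence
\[
\E\,\mathsf N(Q,u)\le db\int_0^\infty\E\sum_{C\in\Pi_t}F(C)\,dt,\qquad
\sum_{C\in\Pi_t}F(C)=\int_{[0,1]^d}\frac{F(C_t(z))}{\vol C_t(z)}\,dz.
\]
The expectation of the sum therefore depends only on the laws of the individual cells $C_t(z)$. By Fact~\ref{fact:cell}, these laws are the same as in the grid generated by $d$ independent Poisson processes of intensity $t$ on $[0,1]$. We may thus compute in that grid.

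On axis $j$, an interval meeting $Q^j$ either contains the left end of $Q^j$ or starts at a Poisson point of $Q^j$. The expected number of such intervals is at most $1+tb$. The expected number of those longer than $u$ is at most $(1+tu)e^{-tu}+tb\,e^{-tu}$. Summing over the axis that carries a long side, and using independence,
\[
\E\,\mathsf N(Q,u)\le d^2b\int_0^\infty(1+tb)^{d-1}(1+tu+tb)e^{-tu}\,dt<\infty.
\]
If $b\le u/(2d)$, this is at most $\frac{du}2\int_0^\infty(1+\frac32tu)e^{-tu/2}\,dt=4d$.
\end{proof}

Taking $Q=[0,1]^d$ shows that, almost surely, only finitely many cells have diameter larger than any given $u>0$.

\begin{proof}[Proof of Proposition~\ref{prop:bandwidth}]
Let $\theta=8d\gamma=1/(8d(r+1)^2)$ and $h_C=\inf_Ch$. Define $T$ by stopping each branch of $\Pi$ at the first cell with $\diam C\le\theta h_C$. Since $\min h>0$, this tree is almost surely finite.

\emph{Approximation.} Let $C$ be a leaf with center $c$, and put $u=h_C/2$. For every $z\in C$ we have $C\subseteq Q(c,u)\subseteq Q(z,h(z))$. Let $p$ be a best uniform approximation of $f^*$ on $Q(c,u)$ of degree at most $r$. Its error $e_C$ is at most $\omega(z)$ for every $z\in C$.

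If $e_C>B/2$, take $p_C=0$, whose error is at most $B<2e_C$. Otherwise take $p_C=p$. In that case $|p|\le3B/2$ on $Q(c,u)$, a box with sides at least $u$. On an interval of length at least $u$, Markov's inequality states that $\sup|P'|\le(2r^2/u)\sup|P|$ for polynomials $P$ of degree at most $r$. Applying it repeatedly in each variable gives $|\partial^\alpha p(c)|\le\frac{3B}2(2r^2/u)^{|\alpha|}$. Hence
\[
\|p\|_C\le\tfrac{3B}2\exp(r^2d\diam C/u)\le\tfrac{3B}2e^{1/4}\le2B.
\]
The function $g$ equal to $p_C$ on each leaf $C$ is thus admissible in Theorem~\ref{thm:oracle}, and $|g-f^*|\le2\omega$.

\emph{Number of leaves.} Let $Q_k=Q(z_k,\gamma h(z_k))$. An interior cell $C$ of $T$ that meets $Q_k$ satisfies
\[
\diam C>\theta h_C\ge\theta\big((1-\gamma)h(z_k)-\diam C\big),
\]
so $\diam C>u_k:=\theta h(z_k)/2$. The number of leaves meeting $Q_k$ is one plus the number of interior cells whose two children meet $Q_k$. It is therefore at most $1+\mathsf N(Q_k,u_k)$. The sides of $Q_k$ are at most $2\gamma h(z_k)=u_k/(2d)$, so Lemma~\ref{lem:cuts} bounds its expectation by $1+4d\le5d$.

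The leaves that do not meet $U$ have total mass at most $\mu(U^c)$. We conclude with Theorem~\ref{thm:oracle} and the identity $\risk(f)-\risk(f^*)=\E[(f(x)-f^*(x))^2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Apply Proposition~\ref{prop:bandwidth} with a constant $h\in(0,1]$, with $\omega=Lh^\beta$, and with $K\le A(\gamma h)^{-s}$ balls covering the support. The bound is $4L^2h^{2\beta}+225\,dD_r\gamma^{-s}AB^2h^{-s}/n$. Choose $h=\min\{1,(AB^2/(L^2n))^{1/(2\beta+s)}\}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:design} and Proposition~\ref{prop:price}}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
In this proof, $\lesssim$ hides constants that depend only on $d$ and $\beta$. Put $H=(B/L)^{1/\beta}$ and $h=\min\{h_n,H\}$, so that $\psi_n=L^2\,\E[h(x)^{2\beta}]$. The minimum defining $h_n$ is attained, by right continuity. The inclusion $Q(z,u)\subseteq Q(z',u+\|z-z'\|)$ shows that $h_n$ and $h$ are $1$-Lipschitz. Moreover $h\ge Hn^{-1/(2\beta)}$, so $\psi_n\ge B^2/n$.

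\emph{Nets.} Given $\mathcal X\subseteq[0,1]^d$ and $\varepsilon\in(0,1]$, choose points $z_k\in\mathcal X$ one at a time, each outside the previous balls $Q(z_l,\varepsilon u_l)$, where $u_l=h(z_l)$. Since $h$ is bounded below, the process stops, and the balls then cover $\mathcal X$. The Lipschitz property gives
\begin{equation}\label{eq:net}
\|z_k-z_l\|>\tfrac\varepsilon2\max\{u_k,u_l\}\qquad(k\ne l).
\end{equation}
We call $(z_k)$ an $\varepsilon$-net of $\mathcal X$.

\emph{Upper bound.} If $L^2\le B^2/n$, Theorem~\ref{thm:rate} with $A=1$ and $s=d$ gives an error $\lesssim B^2/n\le\psi_n$. Otherwise $h_n\le1$. Let $z_1,\dots,z_K$ be a $\gamma$-net of $\mathcal X=\{z\in\supp\mu:h_n(z)\le H\}$. We have $B^2\mu(\mathcal X^c)\le\psi_n$. Proposition~\ref{prop:bandwidth} with $\omega=Lh^\beta$ therefore gives an error $\lesssim\psi_n+B^2K/n$.

The measure $d\nu=n(h/H)^{2\beta}d\mu$ has total mass $|\nu|=n\psi_n/B^2$. It remains to compare $K$ with $|\nu|$, which we do in two ways.

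First, the balls $Q(z_k,\gamma u_k/4)$ are disjoint by~\eqref{eq:net}, and $h\ge u_k/2$ on the $k$-th one. With $j=\lceil\log_2(4/\gamma)\rceil$,
\[
\nu(Q(z_k,\gamma u_k/4))\ge4^{-\beta}\kappa^{-j}\,n(u_k/H)^{2\beta}\mu(Q(z_k,u_k))\ge4^{-\beta}\kappa^{-j},
\]
because $u_k=h_n(z_k)$. Hence $K\le4^\beta\kappa^j|\nu|$.

Second, start from $z=z_k$. As long as $Q(z,h(z))$ contains a point $z'$ with $h(z')<h(z)/2$, move to $z'$. The process stops at a point $z$ such that
\[
h(z)=h_n(z),\qquad Q(z,h(z))\subseteq Q(z_k,2u_k),\qquad h\ge h(z)/2\ \text{ on }Q(z,h(z)).
\]
It follows that $\nu(Q(z_k,2u_k))\ge4^{-\beta}$. Group the indices according to the interval $(2^{-i-1}H,2^{-i}H]$ that contains $u_k$. There are at most $1+(\log_2n)/(2\beta)$ groups. Within a group, \eqref{eq:net} and a volume comparison show that each point lies in $\lesssim1$ of the balls $Q(z_k,2u_k)$. Hence $K\lesssim\log(en)\,|\nu|$.

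\emph{Lower bound.} Let now $(z_k)$ be a $\frac14$-net of the cube, and put $b_k=L^2u_k^{2\beta}\mu(Q(z_k,u_k/4))$. Since $h\le5u_k/4$ on $Q(z_k,u_k/4)$, we have $\psi_n\lesssim\sum_kb_k$.

Call $k\ne l$ neighbors if $\|z_k-z_l\|\le(u_k+u_l)/2$. This forces $u_k/3\le u_l\le3u_k$, so by~\eqref{eq:net} each index has $\lesssim1$ neighbors. A greedy coloring then provides a set $J$ without neighboring pairs such that $\psi_n\lesssim\sum_{k\in J}b_k$.

Fix a smooth $\varphi:\R^d\to[0,1]$, supported in $[-\frac12,\frac12]^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. For $\sigma\in\{-1,1\}^J$ and $0<\tau\le1/2$, let
\[
f_\sigma(z)=\tau L\sum_{k\in J}\sigma_ku_k^\beta\,\varphi\big((z-z_k)/u_k\big).
\]
The terms have disjoint supports, and $|f_\sigma|\le B/2$ because $u_k\le H$. The derivatives of order $r$ of each term are $(\beta-r)$-H\"older with constant $\lesssim\tau L$. The same holds for the sum, since any two points meet at most two supports. By Taylor's formula, $f_\sigma\in\Hol(\beta,L)$ if $\tau=\tau(d,\beta)$ is small enough.

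Let $y\in\{-B,B\}$ have conditional mean $f_\sigma(x)$, and let $\sigma,\sigma'$ differ only at $k$. Bounding the Kullback--Leibler divergence of each label by its $\chi^2$ divergence, the divergence between the two laws of the sample is at most
\[
\frac{4n}{3B^2}\int(f_\sigma-f_{\sigma'})^2d\mu\le\frac{16}3\tau^2\,n(u_k/H)^{2\beta}\mu(Q(z_k,u_k/2))\le\frac{16}34^\beta\tau^2.
\]
The last step uses $u_k/2<h_n(z_k)$. For small $\tau$, Pinsker's inequality bounds the total variation distance by $1/2$.

On $Q(z_k,u_k/4)$, the squared $L^2(\mu)$ distances from any function to $f_\sigma$ and to $f_{\sigma'}$ add up to at least $2\tau^2b_k$. For uniform $\sigma$, every estimator thus has average error at least $\tau^2b_k/2$ on this ball. These balls are disjoint for $k\in J$, and summing over them gives $\psi_n\lesssim\mathcal M_n(\mu,\beta,L)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
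We may take $B=1$, and $d=1$ by working on an edge of the cube. Let $K=\lfloor(\log n)^{1/3}\rfloor$. For $1\le j\le K$, put $z_j=K^{-2Kj}$ and $m_j=K^{4Kj-j^2}$. For large $n$, $\sum_jm_j\le n/2$. Let $\mu$ give mass $m_j/n$ to $z_j$ and the remaining mass to $0$. With $\beta_k=1-k/(2K)$ and $L_k^2=K^{1-k^2}$,
\[
m_jL_k^2z_j^{2\beta_k}=K^{1-(j-k)^2}.
\]
The mean label at an atom of mass $p$, set to $0$ if the atom is not observed, has mean squared error at most $2/(np)$. Given $k$, predict at $z_k$ with the mean label at $z_k$, and everywhere else with the mean label at $0$. Since $\sum_{j\ne k}K^{1-(j-k)^2}\le3$, this shows that $\mathcal M_n(\mu,\beta_k,L_k)=O(1/n)$, uniformly in $k$.

Let $f_k$ be the tent function centered at $z_k$, with half-width $z_k/2$ and height $a_k=(\log K/(4m_k))^{1/2}\le1$. It vanishes at the other atoms. It belongs to $\Hol(\beta_k,L_k)$, because $4a_k^2\le K/m_k=L_k^2z_k^{2\beta_k}$. With labels in $\{-1,1\}$, the law of the sample under $f_k$ has Kullback--Leibler divergence at most $m_ka_k^2=(\log K)/4$ from its law under the zero function. The pairwise squared distances of the $f_k$ in $L^2(\mu)$ equal $(\log K)/(2n)$. By Fano's inequality, if $K\ge16$, every estimator has error at least $(\log K)/(16n)$ at one of them.
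\end{proof}

\subsection{Proof of Theorem~\ref{thm:amf}}

We show that, under pure noise, AMF is very unlikely to correlate with a given oscillating function. A change of measure then shows that it also misses this function when the function is present. By rescaling, we take $B=1$. Throughout, $n$ is large in terms of $d$, $\beta$ and $L$.

\paragraph{The regression function.} Put $\zeta=\beta/(4\beta+2d)$ and $\varepsilon=\zeta/(432\cdot4^{d+2})$. Let
\[
f^*(z)=a\prod_{j=1}^d\sin(2\pi kz_j),\qquad a=\frac{Lk^{-\beta}}{2\pi d},
\]
where $k$ is the least positive integer such that $na^2k^{-d}\le\varepsilon\log n$. Then $f^*\in\Hol(\beta,L)$, $a^2\asymp(\log n/n)^{2\beta/(2\beta+d)}$ and $a\le n^{-\zeta}$. Also $\int(f^*)^2=2^{-d}a^2$. For every box $C$, the integral $J_C=\int_Cf^*$ satisfies
\begin{equation}\label{eq:J}
|J_C|\le a\min\{\vol C,\,k^{-d}\}.
\end{equation}

\paragraph{A good event for the features.} Fix $t\in[n/2,n]$, and let $m_C$ count the points $x_1,\dots,x_t$ in $C$. With probability at least $1-1/n$,
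\begin{equation}\label{eq:good}
n\vol C\le8m_C+\log^2n\qquad\text{for every box }C.
\end{equation}
Indeed, a box with $n\vol C>\log^2n$ contains an open box with corners in $n^{-1}\mathbf Z^d$ and volume at least $\vol C-2d/n\ge\frac12\vol C$. The number of points in this smaller box is binomial, with mean at least $\frac n4\vol C$. It falls below half of its mean with probability at most $e^{-(\log^2n)/32}$. A union bound over at most $(n+1)^{2d}$ boxes gives the claim.

We now condition on features satisfying~\eqref{eq:good} and on the $M$ partitions. Let $\E_0$ be the expectation when the labels are independent uniform signs.

\paragraph{One cell.} Consider a cell $C$ with $m=m_C$ labels $\sigma_1,\dots,\sigma_m$, listed in order of arrival. Let $p_j$ be the mean of the first $j-1$ labels, with $p_1=0$, and let $\bar\sigma=p_{m+1}$. Put $\lambda=2^{d+2}n$ and
\[
W_C=\exp\Big(-\frac18\sum_{j\le m}\big[(p_j-\sigma_j)^2-1\big]\Big),\qquad V_C=W_C\,e^{\lambda J_C\bar\sigma}.
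\]
The weight of a pruning $T$ in AMF is proportional to $2^{-|T|}\prod_CW_C$, where the product is over its leaves. For an empty cell, $V_C=1$. We claim that
\begin{equation}\label{eq:V}
\E_0V_C\le1+\delta,\qquad\delta=n^{-\zeta/4}.
\end{equation}

Suppose first that $m\le n^{\zeta/2}$. Since $e^{-p^2/8}\cosh(p/4)\le1$, conditioning on past labels gives $\E_0W_C\le1$. By~\eqref{eq:J} and~\eqref{eq:good}, $\lambda|J_C|=O(n^{-\zeta/2})$, and~\eqref{eq:V} follows.

Suppose next that $m>n^{\zeta/2}$. Then $n\vol C\le9m$, so~\eqref{eq:J} gives $\lambda^2J_C^2/m\le9\cdot4^{d+2}\varepsilon\log n$. The recursion for the residual sum of squares reads $m-m\bar\sigma^2=\sum_j(1-1/j)(p_j-\sigma_j)^2$, that is,
\begin{equation}\label{eq:rss}
\sum_{j\le m}\big[(p_j-\sigma_j)^2-1\big]=-m\bar\sigma^2+\sum_{j\le m}\frac{(p_j-\sigma_j)^2}j.
\end{equation}
Using $(p_j-\sigma_j)^2\ge1-2p_j\sigma_j$, we obtain
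\[
V_C\le m^{-1/8}\,e^{m\bar\sigma^2/8}\;e^{\frac14\sum_jp_j\sigma_j/j}\;e^{\lambda J_C\bar\sigma}.
\]
The inequality $\cosh u\le e^{u^2/2}$ yields
\[
\E_0e^{3m\bar\sigma^2/8}\le2,\qquad
\E_0e^{\frac34\sum_jp_j\sigma_j/j}\le e^{\frac9{32}\cdot\frac{\pi^2}6}\le2,\qquad
\E_0e^{3\lambda J_C\bar\sigma}\le e^{9\lambda^2J_C^2/(2m)}.
\]
The first bound also uses $e^{u^2/2}=\E e^{uG}$ for a standard Gaussian $G$. By H\"older's inequality with three equal exponents, $\E_0V_C\le2n^{-\zeta/16}n^{\zeta/32}\le1$. This proves~\eqref{eq:V}.

\paragraph{Summing over prunings.} Let $Z_C^{(j)}$ be the sum of $2^{-|T|}\prod_{C'}\E_0V_{C'}$ over the prunings $T$ rooted at $C$ with height less than $j$, the product being over leaves. If $C_0,C_1$ are the children of $C$, then
\[
Z_C^{(0)}=0,\qquad Z_C^{(j+1)}=\tfrac12\E_0V_C+\tfrac12Z_{C_0}^{(j)}Z_{C_1}^{(j)}.
\]
We show by induction on $j$ that $Z_C^{(j)}\le1$ if $m_C=0$, and that $Z_C^{(j)}\le1+\delta(1+\log m_C)$ otherwise. The induction step is immediate if a child is empty. If neither is, then $m_{C_0}m_{C_1}\le m_C^2/4$ gives
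\[
Z_C^{(j+1)}\le1+\delta(1+\log m_C)-\delta\big(\log2-\tfrac12\big)+\tfrac12\delta^2(1+\log n)^2.
\]
The last two terms have a negative sum for large $n$, which completes the induction. Distinct leaves have independent labels, so letting $j\to\infty$ at the root gives
\[
\E_0\sum_T2^{-|T|}\prod_CV_C\le2.
\]
On the other hand, the trivial pruning and~\eqref{eq:rss} give
\[
\sum_T2^{-|T|}\prod_CW_C\ge\tfrac12e^{-(1+\log n)/2}\ge\frac1{4\sqrt n}.
\]
Jensen's inequality, over the prunings and then over the $M$ trees, now yields
\[
\E_0\exp\Big(\lambda\int f_t^{\rm AMF}f^*\Big)\le8\sqrt n.
\]

\paragraph{Change of measure.} Given the features, the true law $P$ of the labels has Kullback--Leibler divergence at most $na^2$ from the law $P_0$ of uniform signs. We use the inequality $\E_P\Phi\le\mathrm{KL}(P,P_0)+\log\E_0e^\Phi$ with $\Phi=\lambda\int f_t^{\rm AMF}f^*$. When~\eqref{eq:good} fails, we bound the integral by $1$. This gives
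\[
\E\int f_t^{\rm AMF}f^*\le\frac{na^2+\log(8\sqrt n)}{2^{d+2}n}+\frac1n\le\frac12\int(f^*)^2,
\]
because $(\log n)/n=o(a^2)$. By the Cauchy--Schwarz inequality,
\[
\E\int(f_t^{\rm AMF}-f^*)^2\ge\frac{\big(\E\int(f^*-f_t^{\rm AMF})f^*\big)^2}{\int(f^*)^2}\ge2^{-d-2}a^2.
\]
Finally, the random step that defines $\wt f_n$ lies in $[n/2,n]$ with probability at least $1/3$. \qed

\end{document}
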